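# Two-Way Refinement of Decision Diagrams for Sequencing: An Approximation Scheme and Size–Sweep Trade-offs

Claude

*Autonomous unpublished manuscript*

Relaxed multivalued decision diagrams (MDDs) for sequencing are built by splitting nodes and filtering arcs. We study what these operations can prove about the sum of setup times of $n$ jobs, assuming the triangle inequality and no side constraints. The answer depends on how often the splitting changes direction. For fixed $\varepsilon>0$, $O(\log n)$ alternating top-down and bottom-up sweeps and quasi-polynomial size give $1-\varepsilon$ times the Held–Karp bound on every instance. They give $1-\varepsilon$ times the *optimum* for metrics of fixed doubling dimension and for graphs that exclude a fixed minor. In contrast, with the standard permutation and cost filters, size $N$ and any fixed number of sweeps leave a worst-case gap of at least $n/(\log N)^{O(1)}$. For $p\le\log n$ sweeps, the worst-case size needed to reach $1-1/n$ times the Held–Karp bound is exponential in $n^{1/p}$, up to polylogarithmic factors in the exponent. The lower bounds do not cover node merging or Lagrangian penalties.

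*Key words:* sequencing, decision diagrams, traveling salesman problem, approximation schemes, lower bounds

## 1. Introduction

Exact methods for sequencing depend on good bounds. Cire and van Hoeve (2013) showed that such bounds can be read from a *relaxed MDD*, a layered graph whose paths include all feasible orderings. They start from a diagram of width one, split its nodes from the top down, and filter arcs whose paths must repeat or omit a job. The method performs very well in experiments. Its general guarantee is that width $W$ can represent $\lfloor\log W\rfloor$ jobs exactly.

This leaves open how good the bound can be, and whether a better refinement would make it provably strong. The mere existence of a good diagram says little, since a small diagram can track the rounded cost and discard every path that is too cheap. What matters is which diagrams can be *derived* by splitting and filtering, because a derivation proves its own bound.

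We study this question for the sum of setup times under the triangle inequality. We make one change to the method: a node may also be split by its outgoing arcs. A *sweep* is a sequence of splits in one direction, and the *gap* is the optimum divided by the bound. Our contributions are the following.

- With $p$ sweeps and size $2^{O(pn^{1/p}\log(n/\varepsilon))}$, the bound reaches $1-\varepsilon$ times the Held–Karp bound (Theorem 1). Size $n^{O(\log n)}$ therefore gives a constant gap, even for asymmetric setup times.
- For fixed doubling dimension or a fixed excluded minor, which includes the Euclidean plane and planar graphs, size $2^{(\log n/\varepsilon)^{O(1)}}$ gives $1-\varepsilon$ times the optimum (Theorem 2). The Held–Karp bound itself can have a gap approaching $4/3$ in the plane (Hougardy 2014).
- With one sweep and size $N$, the worst-case gap is $\Omega(n/(\log N\log n))$ (Theorem 3). Representing a few well-chosen jobs exactly is thus an optimal top-down strategy in the worst case, up to a factor $O(\log n)$.
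- The exponent $n^{1/p}$ in Theorem 1 is optimal for $\varepsilon=1/n$ (Theorem 4).
- For every fixed number of sweeps, the worst-case gap is at least $n/(\log N)^{O(1)}$, and at least $\sqrt n/(\log N)^{O(1)}$ in the plane (Theorem 5).

The upper bounds use a single filter, which removes an arc when all paths through it omit the same job. They describe what the diagrams can certify and are not faster algorithms, since the splits are chosen with the help of a linear or dynamic program. The lower bounds allow arbitrary splits and all the filters listed in Section 4.

Section 2 reviews earlier work, and Sections 3 and 4 define the problem and the derivations. Sections 5 and 6 prove the upper bounds, and Sections 7 to 9 prove the lower bounds. Section 10 concludes.

## 2. Related Work

Relaxed MDDs and their permutation filters are due to Andersen et al. (2007) and Hoda et al. (2010). The sequencing diagrams of Cire and van Hoeve (2013) have since been strengthened by Lagrangian penalties (Bergman et al. 2015, Hooker 2019), peel-and-bound search (Rudich et al. 2023), and stronger time-window propagation (Guichard et al. 2026). These works assess the strength of the relaxation experimentally. We know of no earlier approximation guarantee for sequencing diagrams derived by splitting and filtering, and of no lower bound against all splitting strategies. Atserias et al. (2004) treat decision diagram propagation as a proof system, but allow a weakening rule that is absent here.

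Several of our tools come from streaming and communication complexity. Tarui (2007) studies the multi-pass search for a missing or repeated item, with lower bounds obtained from small-depth circuits. Section 8 follows that approach, using the correspondence of Karchmer and Wigderson (1990). The halving routine in Section 7.2 is a variant of the one-pass argument of Stoeckl (2023). Section 9 extracts kernels by maximizing a density, as in Göös et al. (2016) and Alweiss et al. (2021). The added difficulty there is that missing and repeated jobs must be hidden at the same time.

Section 6 uses the embeddings of Talwar (2004) and Cohen-Addad et al. (2023). Its exchange argument is the one behind dynamic programs such as that of Arora (1998).

## 3. Problem Definition

Let $\mathcal J$ be a set of $n$ jobs, let $0$ be a depot, and let $V=\mathcal J\cup\{0\}$. The setup times $t_{ij}\ge0$, for distinct $i,j\in V$, satisfy the triangle inequality. They need not be symmetric.

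A *word* is a sequence $w\in\mathcal J^n$. Its *legs* are the consecutive pairs of $(0,w_1,\dots,w_n,0)$, and its cost $c(w)$ is the sum of their setup times. We set $t_{jj}=\infty$, because the recurrences of Cire and van Hoeve exclude immediate repetitions. The least cost of a permutation is $\mathrm{OPT}$, which we assume is positive.

The bound of Held and Karp (1970) is
$$\mathrm{HK}=\min\Big\{\sum_{i\ne j}t_{ij}x_{ij}:\ x\ge0\text{ is a circulation on }V,\ \sum_{i\notin S,\,j\in S}x_{ij}\ge1\ \text{ for all }\emptyset\ne S\subseteq\mathcal J\Big\}.$$
We have $\mathrm{OPT}\le\frac32\mathrm{HK}$ in the symmetric case (Wolsey 1980) and $\mathrm{OPT}=O(\mathrm{HK})$ in general (Svensson et al. 2020). Logarithms are to base 2, and $n$ is assumed to exceed a sufficiently large absolute constant.

## 4. Relaxed MDDs and Derivations

An MDD has layers $L_1,\dots,L_{n+1}$, with a single root in $L_1$ and a single terminal in $L_{n+1}$. Arcs join consecutive layers and are labeled with jobs, so each root–terminal path spells a word. A *derivation* starts from the width-one MDD of all words and applies the following operations in any order.

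- *Top-down split.* Replace an inner node by two copies, partition its incoming arcs between them, and give both copies all its outgoing arcs.
- *Bottom-up split.* Do the same with incoming and outgoing arcs exchanged.
- *Filtering.* Remove an arc if the set of words whose paths use it is refuted.

A set $\mathcal W$ of words is *refuted* if one of the following holds.

- **(F1)** Some job is absent from every word of $\mathcal W$.
- **(F2)** Some job occurs at least twice in every word of $\mathcal W$.
- **(F3)** For some $i$, fewer than $i$ distinct jobs occur in the first $i$ positions of the words of $\mathcal W$, taken together, or the same holds for the last $i$ positions.
- **(F4)** Every word of $\mathcal W$ costs more than $\mathrm{OPT}$.

Condition (F1) is the case $i=n$ of (F3), and subsets of refuted sets are refuted. In the numbering of Cire and van Hoeve, (F1) is rule (11), (F2) covers rules (5) and (9), (F3) covers (6) and (10), and (F4) covers (15). Their precedence inference yields nothing on symmetric instances, where an optimal ordering and its reverse both survive.

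The *size* of a derivation is the number of nodes it creates, that is, $n+1$ plus the number of splits. It has *$p$ sweeps* if its splits form $p$ consecutive, possibly empty, sequences of alternating direction. In particular, any number of top-down rounds counts as one sweep.

The *bound* of a derivation is the least cost of a word in its final MDD. It is at most $\mathrm{OPT}$ and is computed by the usual shortest-path recurrence. A bottom-up split can give a node two outgoing arcs with the same label, but every word still has at most one path.

**Example 1.** Divide the jobs into $\sqrt n$ groups of equal size. A top-down sweep can count the visits to each group, so that the last arc of a path shows whether some group was visited too rarely. Different words through that arc may lack different jobs, so (F1) need not apply. A bottom-up sweep can carry the name of the first such group back to the root and record which of its jobs occur. The first arc now identifies an absent job, and (F1) removes it. The size is $2^{O(\sqrt n\log n)}$. □

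## 5. Reaching the Held–Karp Bound

**Theorem 1.** *For every instance, every $p\ge1$ and every $\varepsilon\in(0,1)$, there is a derivation with $p$ sweeps and size $2^{O(pn^{1/p}\log(n/\varepsilon))}$ whose bound is at least $(1-\varepsilon)\mathrm{HK}$. It uses only (F1). For $p=\lceil\log n\rceil$ the size is $(n/\varepsilon)^{O(\log n)}$.*

We first generalize Example 1. A *$(p,b)$-scan* is a deterministic procedure with $b$ bits of memory that reads a word $p$ times, in alternating directions. Its transitions may depend arbitrarily on the instance, the pass and the position. At the end it either accepts or names a job that is absent from the word.

**Lemma 1.** *For every $(p,b)$-scan there is a derivation with $p$ sweeps and size at most $(n+1)2^{pb}$, using only (F1), whose final MDD contains exactly the accepted words.*

*Proof.* After $r$ sweeps, the nodes of each inner layer $L_i$ will carry distinct $r$-tuples of memory states. The node on the path of $w$ lists the states in which passes $1,\dots,r$ cross between $w_{i-1}$ and $w_i$.

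Suppose pass $r+1$ runs from left to right. The first arc of a path determines the state at the start of this pass, and hence the state after $w_1$ is read. Split each node of $L_2$ by partitioning its incoming arcs according to the latter state. Each arc into $L_3$ now determines the state after $w_2$, so we can split $L_3$ in the same way, and so on. A pass from right to left is handled symmetrically by bottom-up splits.

After $p$ sweeps, the arc on which the last pass ends determines the output. If the output is a job, every word through that arc lacks it, and we remove the arc by (F1). □

**Lemma 2.** *Let each of $f_1(w),\dots,f_q(w)$ be a constant plus one term for each leg of $w$, depending only on that leg. Suppose all constants and terms are integers of absolute value at most $R$. With $p$ passes and $O(q^{1/p}\log(nqR))$ bits, one can decide whether $\sum_if_i(w)\ge0$ and, if not, find $i$ with $f_i(w)<0$.*

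*Proof.* Keep an interval of indices, initially all of them. In each pass, divide it into at most $\lceil q^{1/p}\rceil$ nearly equal parts and compute the sum over each part. This requires one counter per part and the previous job. The first pass gives the total. If the total is negative, some part has a negative sum, and we continue with it. After $p$ passes one index remains. □

*Proof of Theorem 1.* By duality there are $y_S\ge0$ with $\sum_Sy_S=\mathrm{HK}$, and potentials $\pi_i$, such that
$$\sum_{S:\,i\notin S,\,j\in S}y_S+\pi_j-\pi_i\le t_{ij}\qquad(i\ne j).$$
Choose such a $y$ maximizing $\sum_S y_S|S|^2$. Its support is laminar. Otherwise we could move weight from two intersecting, non-nested sets to their intersection and union, which preserves feasibility and increases this sum. The support therefore has at most $2n$ sets.

Let $e_S(w)$ be the number of legs of $w$ that enter $S$. Summing over the legs gives
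$$c(w)\ge\sum_Sy_Se_S(w).\tag{1}$$
Put $\delta=\varepsilon\mathrm{HK}/(2n)$ and $a_S=\lfloor y_S/\delta\rfloor\le2n/\varepsilon$. Apply Lemma 2 to the functions $f_S=a_S(e_S-1)$. If their sum is nonnegative, accept. In this case
$$c(w)\ge\delta\sum_S a_Se_S(w)\ge\delta\sum_S a_S\ge(1-\varepsilon)\mathrm{HK}.$$
Otherwise we find $S$ with $e_S(w)=0$ and name any job of $S$. Lemma 1 turns this scan into the required derivation. □

Inequality (1) also gives a guarantee for one sweep. Choose one job from each of the $k$ sets of largest weight, and record which of these jobs occur. This is a $(1,k)$-scan with bound at least $\min\{1,k/(2n)\}\mathrm{HK}$. It corresponds to the ranking refinement of Cire and van Hoeve with the chosen jobs ranked first. For size $N\ge n^2$, its gap is $O(1+n/\log N)$.

## 6. An Approximation Scheme

**Theorem 2.** *Fix a dimension $d$ and a graph $K$. Suppose that $t$ is a symmetric metric of doubling dimension at most $d$, or the shortest-path metric of a weighted undirected $K$-minor-free graph on $V$. For every $\varepsilon\in(0,1)$ there is a derivation with $O(\log(n/\varepsilon))$ sweeps and size $2^{(\log n/\varepsilon)^{O(1)}}$ whose bound is at least $(1-\varepsilon)\mathrm{OPT}$. It uses only (F1).*

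We use the following result, due to Talwar (2004) for doubling metrics and to Cohen-Addad et al. (2023, Theorem 1.1) for minor-free graphs. Let $\Phi$ be the ratio of the largest to the smallest positive distance. A randomized polynomial-time algorithm embeds $V$ in a weighted graph $G$ of treewidth $(\log(n\Phi)/\varepsilon)^{O(1)}$, so that for all $i\ne j$,
$$d_G(i,j)\ge t_{ij}\ \text{ always},\qquad \mathbb E\,d_G(i,j)\le(1+\varepsilon)t_{ij}.\tag{2}$$
By attaching leaves with edges of length zero, we may assume $V\subseteq V(G)$.

*Proof of Theorem 2.* It suffices to obtain the bound $(1-O(\varepsilon))\mathrm{OPT}$ for small $\varepsilon$.

*Preparation.* In the doubling case, take a maximal set of points at pairwise distance at least $\varepsilon\mathrm{OPT}/n$, and move every point to the nearest one of them. In the minor-free case, add $\varepsilon\mathrm{OPT}/n^2$ to every edge. Every finite word cost changes by $O(\varepsilon\mathrm{OPT})$, and the validity of a scan does not depend on the costs. We may therefore assume $\Phi=(n/\varepsilon)^{O(1)}$.

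By Carathéodory's theorem, the distribution in (2) can be supported on graphs $G_1,\dots,G_q$ with probabilities $\mu_i>0$ and $q\le(n+1)^2$. They have treewidth at most $\tau=(\log n/\varepsilon)^{O(1)}$ and at most $\nu=(n/\varepsilon)^{O(1)}$ vertices. Round all their edge lengths up to multiples of $\varepsilon\mathrm{OPT}/((n+1)\nu)$. If $c_i(w)$ is the cost of $w$ under the resulting distances $d_{G_i}$, then
$$\sum_i\mu_ic_i(w)\le(1+\varepsilon)c(w)+\varepsilon\mathrm{OPT}.\tag{3}$$

*Choosing a graph.* Let $\delta=\varepsilon\mathrm{OPT}/(q(n+2))$. Apply Lemma 2, with $O(\log n)$ passes, to
$$f_i(w)=\sum_{\text{legs }(u,v)}\lceil\mu_id_{G_i}(u,v)/\delta\rceil-\lfloor\mu_i\mathrm{OPT}/\delta\rfloor .$$
By (2), all terms are polynomial in $n/\varepsilon$. If $\sum_i f_i(w)\ge0$, then $\sum_i\mu_ic_i(w)\ge(1-\varepsilon)\mathrm{OPT}$. Hence $c(w)\ge(1-3\varepsilon)\mathrm{OPT}$ by (3), and we accept.

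Otherwise we find $i$ with $c_i(w)<\mathrm{OPT}$. Write $G=G_i$, and replace each leg of $w$ by a fixed shortest path of $G$. This gives a closed walk $\Gamma$ from the depot of length less than $\mathrm{OPT}$. It remains to find a job that $\Gamma$ does not visit.

*Locating an absent job.* For $X\subseteq V(G)\setminus\{0\}$, an *$X$-piece* is a subwalk of $\Gamma$ with at least one inner vertex, all inner vertices in $X$, and both ends outside $X$. The *signature* of $X$ consists of the number of $X$-pieces with each ordered pair of ends, and the total length of all $X$-pieces.

Call $X$ *short* if no family of walks in $G$ with the same ends, counted with multiplicity, and the same total length visits every job in $X$. This depends only on $X$ and its signature. The empty set is not short. The set $V(G)\setminus\{0\}$ is short, since otherwise shortcutting would give a permutation of cost less than $\mathrm{OPT}$.

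Let $X$ be short. Since $G[X]$ has treewidth at most $\tau$, there is a partition $X=X_1\cup Z\cup X_2$ with $|Z|\le\tau+1$, $|X_1|,|X_2|\le\frac23|X|$, and no edge between $X_1$ and $X_2$ (Robertson and Seymour 1986). Fix one such partition for each $X$. In one pass, compute the signatures of $X_1$ and $X_2$ and the set of visited vertices of $Z$. If a job in $Z$ is unvisited, name it.

Otherwise, we claim that $X_1$ or $X_2$ is short. The $X_1$-pieces and $X_2$-pieces are subwalks of $X$-pieces, and no two of them share a step of $\Gamma$. If neither set is short, replace these pieces by walks with the same ends and total length that visit all jobs of $X_1$ and $X_2$. This preserves the ends and total length of the $X$-pieces, as well as their visits to $Z$. The new walks visit all jobs of $X$, a contradiction.

We continue with a short set among $X_1$ and $X_2$. The sets shrink geometrically, so a job is named within $O(\log\nu)$ passes. The ends of all pieces lie at the depot or in the separators chosen so far, which contain $O(\tau\log\nu)$ vertices. Each count and each length takes $(n/\varepsilon)^{O(1)}$ values. Thus $O(\tau^2\log^3(n/\varepsilon))$ bits suffice, and Lemma 1 gives size $2^{O(\tau^2\log^4(n/\varepsilon))}$. □

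## 7. Limits of Top-Down Refinement

In a *star instance*, the jobs are divided into a set $A$ of *far* jobs and a set $B$ of *near* jobs, and $t_{ij}=\frac12|\{i,j\}\cap A|$ for $i\ne j$. The cost of a word without immediate repetitions is the number of its positions that hold far jobs. Moreover, $\mathrm{OPT}=\mathrm{HK}=|A|$.

For the rest of the paper, consider a derivation with $p$ sweeps and size at most $N$, where $N>n$. Put
$$M=N^5,\qquad s=\lceil\log M\rceil .$$

### 7.1. Cells

Replay the derivation, but mark each filtered arc with the current time instead of removing it. When later splits partition a set of arcs, its marked arcs go to either copy. When they duplicate a marked arc, both duplicates keep the mark.

Let $D_0$ be the initial MDD. For $0<r<p$, let $D_r$ be the marked diagram just before sweep $r+1$, and let $D_p$ be the final one. Every word has exactly one path in each $D_r$. No two arcs have the same ends and label, so at most $nN^2$ different marks are issued.

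A *cell of level $r$* is given by two nodes $u,v$ of $D_r$ and a time $\theta$. Its words are the label sequences of the $u$–$v$ paths whose earliest mark is $\theta$, where $\theta=\infty$ means that the path is unmarked. A *chain* is a sequence of cells of one level that link up from the root to the terminal. Its words are all concatenations of words of its cells. Every division of the positions into intervals gives a chain of level 0.

**Lemma 3.**
*(a) Traverse a chain of level $r-1$ in the direction of sweep $r$, and take consecutive cells leading from $u$ to $v$. For each copy $u'$ of $u$ in $D_r$, all concatenations of their words are covered by at most $M$ cells of level $r$ that lead from $u'$ to copies of $v$.*

*(b) If some set of words of a chain of level $p$ is not refuted, then all words of the chain belong to the final MDD.*

*Proof.* (a) By symmetry, assume the sweep is top-down. Each copy of a node then inherits all its outgoing arcs, with copies of the original targets. Hence every $u$–$v$ path lifts to a path from $u'$ to a copy of $v$. There are at most $N(nN^2+1)\le M$ choices of last node and earliest mark.

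(b) The paths of all words of the chain have the same earliest mark $\theta$. If $\theta<\infty$, all these words were still present at time $\theta$ and used the arc removed at that time. They would then form a refuted set. □

Part (a) lets us build a chain of level $r$ from one of level $r-1$. We repeatedly *fuse* the next one or more cells, choose one of the at most $M$ resulting cells, and continue from its end.

### 7.2. One sweep

**Theorem 3.** *On the star instance with $\lceil n/2\rceil$ far jobs, every derivation with one sweep and size at most $N$ has bound $O(\log N\log n)$.*

*Proof.* By symmetry, assume the sweep is top-down. Put $g=s+1$ and $\ell=g(\lceil\log n\rceil+1)$. We may assume $n\ge8\ell$, since the bound never exceeds $n$.

Every prefix $u$ has a unique path from the root of $D_1$. Let $R(u)$ be the set of prefixes with the same last node, earliest mark and last job. There are at most $M$ such classes, and $u'\in R(u)$ implies $u'z\in R(uz)$. Call a job *sure* at $u$ if it occurs in every member of $R(u)$. The last job of $u$ is sure.

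We use the following routine to *cover* a set $U$ of jobs, starting from a prefix $u$. While $|U|\ge g$, classify the $g$-tuples $z$ of distinct jobs of $U$ by $R(uz)$, and take a largest class. Its tuples together use at least half of $U$, since $2^{-g}<1/M$. Append one of them to $u$, and delete from $U$ all jobs that they use. When $|U|<g$, append the rest of $U$.

This routine appends at most $\ell$ jobs, all distinct. Each job of the original $U$ occurs in the appended positions of some member of the resulting class.

Now build a word in three parts.

1. Starting from the empty prefix, cover $\mathcal J$.
2. Let $B'$ be the set of near jobs not yet used. Since $2^{|B'|}>M$, some $Y\subseteq B'$ is not the set of sure jobs in $B'$ at any prefix. Until the length is $n-\ell$, append a job of $Y$ that is not sure. One always exists, because the sure jobs in $B'$ form a subset of $Y$ different from $Y$.
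3. Let $u$ be the current prefix. Cover the jobs that are not sure at $u$, and pad with further such jobs to obtain a suffix $z$ of $\ell$ distinct jobs. There are enough of them, since $u$ contains at most $\ell$ far jobs.

We show that $R(uz)$ is not refuted. After part 1, each job occurs at most once in some member of the current class. Appending distinct jobs that are not sure preserves this property, so (F2) fails.

Part 1 consists of distinct jobs and covers $\mathcal J$, so (F3) fails for prefixes. It fails for suffixes of length at most $\ell$ because of $z$. Now let $i>\ell$. A job absent from the last $i$ positions throughout $R(uz)$ is sure at $u$, so it occurs in the first $n-i$ positions of $uz$. There are at most $n-i$ such jobs, and (F3) fails again.

Finally, $uz$ has no immediate repetition and costs at most $2\ell\le\mathrm{OPT}$, so (F4) fails. The class $R(uz)$ lies in one root–terminal cell, and Lemma 3(b) shows that $uz$ survives. □

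## 8. The Trade-off between Size and Sweeps

**Theorem 4.** *Let $n$ be divisible by 4. On the star instance with $n/2$ far jobs, every derivation with $p$ sweeps and bound at least $(1-1/n)\mathrm{HK}$ has size $2^{\Omega((n/\log n)^{1/p})}$.*

We need the following form of the switching lemma (Harsha et al. 2023, Theorem 1.1). Take an AND–OR formula of depth $d+1$ and size at most $S$. Independently leave each variable free with probability $q$, and otherwise fix it to a uniform bit. The restricted function has decision-tree depth at least $k$ with probability at most $(q\lambda)^k$, where $\lambda=O(32^d(1+\frac1d\log S)^d)$.

Consider the following game, where $K\le n$ is even and $1\le\delta\le K/2$. Initially, $\mathcal X$ and $\mathcal Y$ consist of all subsets of $\{1,\dots,K\}$ of sizes $K/2$ and $K/2-\delta$, respectively. In a move, an opponent partitions one family into at most $M$ nonempty parts, and we keep one part. Each of $p$ rounds has one move on each family, and the order of the two moves alternates between rounds. Identifying sets with their incidence vectors, say that a formula *separates* if it is true on $\mathcal X$ and false on $\mathcal Y$.

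**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following properties.*

*(a) If $K>(C_0s)^p(\delta+\log K)$, we can ensure that no literal separates at the end.*

*(b) If $K>(C_0s)^{p+1}(\delta+\log K)$, we can ensure that no conjunction or disjunction of literals separates at the end.*

*Proof.* Otherwise the opponent has a winning strategy. In its game tree, place an OR at each move on $\mathcal X$, an AND at each move on $\mathcal Y$, and a separating formula of the stated kind at each leaf. The resulting formula separates the initial families. Merging adjacent gates of the same type gives depth $d+1$ and fan-in at most $M^2$, where $d=p$ in (a) and $d=p+1$ in (b). Hence $\lambda=O(s)^d$.

Put $k=\lceil2\log(K+1)\rceil+1$, $h=\delta+k$ and $q=2h/K$. For large $C_0$ we have $q\lambda\le\frac12$. A restriction then leaves decision-tree depth at least $k$ with probability less than $(K+1)^{-2}$.

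The most likely numbers of free variables, ones and zeros are their means $2h$, $K/2-h$ and $K/2-h$. This outcome has probability at least $(K+1)^{-2}$. So some restriction with these counts leaves depth less than $k$, and fixing fewer than $k$ further variables makes the formula constant. The remaining variables can still be set to give weight $K/2$ or weight $K/2-\delta$. This contradicts separation. □

*Proof of Theorem 4.* Let $K=n/2$, $A=\{a_1,\dots,a_K\}$ and $B=\{b_1,\dots,b_K\}$. Suppose that $K>(C_0s)^p(1+\log K)$, and take $\delta=1$.

A set $X\in\mathcal X$ defines the left half of a word, whose $i$th job is $b_i$ if $i\in X$ and $a_i$ otherwise. A set $Y\in\mathcal Y$ defines the right half, whose $i$th job is $a_i$ if $i\in Y$ and $b_i$ otherwise. Every such word costs $K-1$.

Maintain a chain of two cells, one for each half. By Lemma 3(a), each sweep gives one round of the game, which we play according to Lemma 4(a). At the end no literal separates, so for each $i$ some remaining $X$ and $Y$ agree on $i$. Their word contains each of $a_i$ and $b_i$ exactly once, so (F2) fails for the remaining words.

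Across these words, any set of positions shows both jobs of a pair if it includes both positions of that pair. It shows at least one job of the pair if it includes one position. Thus (F3) fails, and (F4) fails as well. By Lemma 3(b), the bound is at most $K-1<(1-1/n)\mathrm{HK}$.

We conclude that $K\le(C_0s)^p(1+\log K)$, which gives the theorem. □

**Corollary 1.** *To reach $(1-1/n)\mathrm{HK}$ on all instances with size $2^{(\log n)^{O(1)}}$, it is necessary and sufficient to use $\Theta(\log n/\log\log n)$ sweeps.*

*Proof.* Apply Theorem 4, and apply Theorem 1 with $p=\lceil\log n/\log\log n\rceil$ and $\varepsilon=1/n$. □

## 9. Large Gaps for Any Fixed Number of Sweeps

Theorem 4 concerns high accuracy. We now show that a fixed number of sweeps cannot give even a rough approximation with size $2^{n^{o(1)}}$.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $p\ge1$ and $N>n$, some star instance with $n$ jobs forces a gap of at least $n/(\log N)^{C^p}$ on every derivation with $p$ sweeps and size at most $N$. Some instance in the Euclidean plane forces a gap of at least $\sqrt n/(\log N)^{C^p}$.*

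The cheap words will use far jobs only in a short middle segment. Put
$$h_r=s^{\,p\cdot20^{p-r}}\quad(0\le r\le p),\qquad \ell=h_0 .$$

**Lemma 5.** *Let $|A|=m\ge\ell^8$, and fix a segment of $\ell$ consecutive positions, each initially a cell. Whatever cells are chosen outside the segment, those inside it can be fused and chosen so that, at level $p$, their concatenations over the alphabet $A$ include*

*(i) a word without repeated jobs, and*

*(ii) for each $j\in A$, a word containing $j$ exactly once.*

*Proof.* We maintain distributions on the words of each cell, under which only a few designated jobs are likely to occur.

*The invariant.* A *block* is a cell together with a *kernel* $Z\subseteq A$ and a weight vector $\omega\in\mathbb R_{\ge0}^A$. Kernels of different blocks are disjoint, and far jobs in no kernel are *live*.

A *plain distribution* of a block is a distribution on words of its cell that have no repeated job, contain $Z$, and otherwise use only live jobs. These other jobs are the *extras* of the word. We require
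$$\Pr[\text{all jobs of }Q\text{ are extras}]\le\prod_{y\in Q}\omega(y)\qquad\text{for all }Q\subseteq A.\tag{4}$$
For a live job $j$, a *$j$-distribution* is defined in the same way with $Z\cup\{j\}$ in place of $Z$. We call $j$ its *target*.

At level $r$, the cells of the segment will be blocks with the following properties.

- Every block has a plain distribution and satisfies $\|\omega\|_2\le h_r^{-4}$.
- There are at most $s^r$ disjoint *runs*, each consisting of $h_r$ consecutive blocks, and at most $s^r$ other blocks.
- Each live job $j$ is assigned to one run, and every block of that run has a $j$-distribution.

At level 0, the $\ell$ positions form one run. The kernels are empty, the plain distributions are uniform on $A$, and $\omega\equiv1/m$.

Assume the invariant at level $r-1$. Write
$$h=h_r,\qquad H=h_{r-1}=h^{20},\qquad g=h^4,\qquad\rho=H^{-4}.$$
Note that $s^r\le h$, and that $h$ is large because $n$ is. We process the blocks in the direction of sweep $r$. Let $F$ be the set of jobs added to kernels so far in this sweep. We verify below that $|F|\le H^2$ throughout.

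Suppose we draw words independently from at most $H$ old blocks, using plain distributions or distinct targets. A *collision* occurs if an extra lies in $F$, equals a target, or equals another extra. By (4) and the Cauchy–Schwarz inequality,
$$\Pr[\text{collision}]\le H\rho(|F|+H)+H^2\rho^2\le\tfrac14.\tag{5}$$

On reaching a run, let $U$ be the set of its assigned jobs outside $F$. While $|U|>H/2$, perform the following stage.

*A stage.* Divide the next $hg$ blocks into $h$ consecutive groups of $g$ blocks. Independently for each block, draw a target uniformly from $U$, and then a word from the corresponding distribution. The targets are distinct with probability at least $1-2(hg)^2/H\ge\frac34$.

Fuse the groups in turn. By Lemma 3(a), each outcome can be assigned to one of at most $M^h$ sequences of cells. Put $\Delta=hs+1\le2h^2$. By (5), there is an event $E$ of probability at least $2^{-\Delta}$ on which the targets are distinct, there is no collision, and the sequence of cells is the same. We choose this sequence.

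A *restriction* $R$ fixes the targets of some blocks and confines the other $f$ targets, called *free*, to a nonempty set $U'\subseteq U$. It also specifies a set $P$ of pairs $(a,y)$ and requires $y$ to be an extra of block $a$ for each of them. By (4),
$$\Pr[R]\le\beta(R):=\frac{|U'|^f}{|U|^{hg}}\prod_{(a,y)\in P}\omega_a(y).$$
Let $\eta=1/(16h)$. Among restrictions with $\beta(R)>0$, choose one that maximizes
$$\frac{\Pr[E\cap R]}{\beta(R)}\,(1+\eta)^{-(hg-f)}\,2^{-|P|}\Big(\frac{|U'|}{|U|}\Big)^{\Delta}.$$
Each of the four factors is at most 1, and the trivial restriction has value at least $2^{-\Delta}$. Therefore
$$hg-f\le\Delta/\eta\le32h^3,\qquad|P|\le\Delta,\qquad|U'|\ge|U|/2\ge H/4.\tag{6}$$

Condition on $E\cap R$. By maximality, the probability that $k$ specified free targets take specified values and a further set $P'$ of pairs holds is at most
$$\Big(\frac{1+\eta}{|U'|}\Big)^k\prod_{(a,y)\in P'}2\omega_a(y).\tag{7}$$

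Now fix $j\in U'$. Deleting $j$ from $U'$ cannot increase the maximized quantity. Hence no free target equals $j$ with probability at most $(1-1/|U'|)^{f-\Delta}$. Since $0\le(f-\Delta)/|U'|\le\eta$, some free target equals $j$ with probability at least $(1-\eta)(f-\Delta)/|U'|$.

Consider a group with $f'$ free targets. By (7), the other groups account for at most $(1+\eta)(f-f')/|U'|$ of this probability. Using (6), we obtain, for every group and every $j\in U'$,
$$\Pr[j\text{ is a free target of the group}]\ge\frac{f'-\Delta-2\eta f}{|U'|}\ge\frac{g}{2|U'|}.\tag{8}$$

Each group becomes a new block. Its kernel consists of its old kernels, its fixed targets and its required extras. The added jobs are distinct across all groups and lie outside $F$, because $\Pr[E\cap R]>0$. Add them to $F$, and set
$$\omega'=\frac{2g}{|U'|}\mathbf 1_{U'}+2\sum_{a\text{ in the group}}\omega_a .$$

Each non-kernel job of the group's word is a free target or an extra of one of its old blocks. Summing (7) over these possibilities shows that this word satisfies (4) with weights $\omega'$. Now condition further on $j\in U'$ being a free target of the group. By (7) and (8), the bound on the other jobs grows by a factor of at most 4.

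We thus have provisional plain and $j$-distributions, all with weights $4\omega'$. They are provisional because their extras may enter other kernels later in the sweep. The $h$ new blocks form a run, to which we assign $U'$. Delete $U'$ and $F$ from $U$. This ends the stage.

*The rest of the run.* Each stage at least halves $U$, so there are at most $s$ stages. At least $H-sh^5\ge H/2\ge|U|$ blocks remain. Give the jobs of $U$ as targets to distinct remaining blocks, use plain distributions for the others, and fuse all of them.

By (5), there is an event $E$ of probability at least $1/(2M)$ on which there is no collision and the resulting cell is the same. Choose this cell, and choose a set $P$ of required extras that maximizes
$$\Pr[E\text{ and }P\text{ hold}]\Big/\prod_{(a,y)\in P}2\omega_a(y).$$
The maximum lies between $1/(2M)$ and $2^{-|P|}$, so $|P|\le s+1$. The new kernel consists of the old kernels, $U$ and the required extras, and we update $F$. By maximality, conditioning on $E$ and $P$ gives a provisional plain distribution with weights $\omega'=2\sum_a\omega_a$.

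An old block outside the runs is treated in the same way, on its own and without targets.

*Restoring the invariant.* There are now at most $s^r$ runs and at most $2s^{r-1}\le s^r$ other blocks. Write $F=F_1\cup F_2$, where $F_1$ is the union of the sets $U$ placed in kernels at the ends of runs, and $F_2$ is the rest. Then $|F_1|\le hH$, and $|F_2|=O(h^4)$ by (6). The same counts apply at every earlier point of the sweep, so $|F|\le H^2$ as claimed.

The set $F_1$ is disjoint from every set $U'$. Hence each new block satisfies
$$\sum_{y\in F}4\omega'(y)\le8H\rho|F|+\frac{32g|F_2|}{H}\le\frac12 .$$
Remove $F$ from the sets assigned to runs, and condition each provisional distribution on having no extra in $F$. This at most doubles probabilities, so (4) holds with weights $8\omega'$. Moreover,
$$\|8\omega'\|_2\le16H\rho+\frac{32g}{\sqrt H}\le h^{-4}.$$
Every previously live job is now in $F$ or assigned to a new run. The invariant holds at level $r$.

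*The last level.* At level $p$ there are at most $2h_p^2$ blocks. Independent plain words share an extra with probability at most $4h_p^4\cdot h_p^{-8}<1$. This proves (i), and also (ii) for jobs in kernels.

For a live job $j$, take a word from a $j$-distribution in one block of its run. In every other block take a plain word that avoids $j$, which exists because $\omega(j)<1$. This proves (ii). □

*Proof of Theorem 5.* Let $m$ be the largest integer at most $n/(2C_0s)^{p+1}$ for which $K=n-m$ is even. If $m<\ell^8$, then $n\le(\log N)^{C^p}$ for a suitable absolute $C$. The theorem then holds because every gap is at least 1.

Otherwise, take the star instance with $|A|=m$ and $B=\{1,\dots,K\}$, and put $\delta=m-\ell$. Since $\delta+\log K\le m$, Lemma 4(b) applies. Consider words with three segments:

- a list of a set $X\subseteq B$ of size $K/2$;
- a middle segment of $\ell$ far jobs;
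- a list of $B\setminus Y$, where $Y\subseteq B$ has size $K/2-\delta$.

Both lists are in increasing order, and the total length is $n$. In each sweep, choose the two outer cells by Lemma 4(b) and the middle cells by Lemma 5. Let $\mathcal W$ consist of all words formed from a remaining $X$, a concatenation over $A$ of the final middle cells, and a remaining $Y$.

By Lemma 5(ii), no far job is repeated throughout $\mathcal W$. If a near job $j$ were, the literal $x_j$ would separate. So (F2) fails.

By Lemma 5(i), condition (F3) fails for prefixes within the first two segments. Suppose it holds for a longer prefix, of length $i$. The jobs absent from these positions form a set $Q$ with $|Q|>n-i$, and $Q\subseteq B$ by Lemma 5(ii). Every remaining $X$ avoids $Q$. The list of $B\setminus Y$ contains at most $n-i$ jobs of $Q$, so every remaining $Y$ meets $Q$. Then $\bigwedge_{j\in Q}\neg x_j$ separates, a contradiction.

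For suffixes, the same argument gives a set $Q$ contained in every remaining $Y$ and in no remaining $X$. Then $\bigvee_{j\in Q}\neg x_j$ separates, again a contradiction. So (F3) fails.

By Lemma 5(i), some word of $\mathcal W$ costs $\ell\le\mathrm{OPT}$, so (F4) fails. This word survives by Lemma 3(b). The gap is at least $m/\ell\ge n/(\log N)^{C^p}$.

For the plane, place the depot and the far jobs at distinct points of a unit grid of side $O(\sqrt m)$, and place the near jobs at the depot. Then $\mathrm{OPT}\ge m$, while the same word costs $O(\ell\sqrt m)\le m$. Conditions (F1) to (F3) do not involve costs, so the argument is unchanged. The gap is $\Omega(\sqrt m/\ell)$, which gives the second claim after increasing $C$. □

## 10. Conclusion

For setup times with the triangle inequality, the strength of a relaxed MDD depends on the number of refinement sweeps as well as on its size. With the standard filters, top-down refinement can do little better in the worst case than representing logarithmically many jobs exactly. Logarithmically many alternating sweeps approach the Held–Karp bound with quasi-polynomial size, and they give an approximation scheme for doubling and minor-free metrics. This suggests testing bottom-up splitting in existing MDD solvers.

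The lower bounds concern the operations of Section 4. They do not cover node merging, filters that count visits to arbitrary sets of jobs, or Lagrangian penalties. Indeed, the assignment relaxation is exact on star instances.

Two questions remain open. We do not know whether polynomial size and unrestricted sweeps can give a constant gap. We also do not know whether the exponent $C^p$ in Theorem 5 can be reduced to $O(p)$.
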